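# A sharp, dimension-free error bound for the law of normalized nearest neighbor distances

Claude

*Autonomous unpublished manuscript*

**Abstract** Many estimators of the intrinsic dimensionality (id) treat the $k$ nearest neighbors of a point as a uniform sample from a $d$-dimensional ball. Rozza et al. (2012) justified this model in the limit of a vanishing radius, and left open its error on a finite sample.

We bound this error for every log-concave density on an isometrically embedded domain. The density need not be smooth or bounded away from zero, and its support may have edges. With $N$ points, the law of the normalized neighbor distances is within $C\sqrt{k}\,\kappa\,(k/N)^{1/d}$ of the model in total variation. Here $C$ is an absolute constant and $\kappa$ is an explicit condition number, equal to 1 for isotropic, linearly embedded data. For fixed $k$, the hypercube attains this order for all $d$ and $N$. Thus $C^d$ points make the distance model accurate, although the neighborhoods themselves may be far from uniform until $N$ reaches $(cd)^d$. We also obtain a finite sample error bound for the estimator IDEA.

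**Keywords** Intrinsic dimensionality estimation · Nearest neighbor distances · Log-concave densities · Finite sample bounds

## 1 Introduction

High dimensional data are often described by a much smaller number $d$ of parameters, their intrinsic dimensionality (id). A common way to estimate it is to divide the distances from a point to its first $k$ neighbors by the distance to the next one. If the neighbors were uniform in a $d$-dimensional ball, these ratios would be an ordered sample from the distribution function $s^d$. The smallest would have the probability density function (pdf)

$$g(r;k,d)=kd\,r^{d-1}(1-r^d)^{k-1}.\tag{1}$$

The MiND and IDEA estimators of Rozza et al. (2012) rest on this model. It is supported by their Theorem 1: a smooth positive pdf, restricted to a ball of radius $\epsilon$ and rescaled, tends to the uniform pdf as $\epsilon\to0$. That theorem gives no rate, and when $d$ is high the neighborhoods are not small. Its authors observe a strong underestimation of the id, and they list a finite sample error bound among their open problems.

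Adding a rate to local uniformity does not solve the problem well. We show that in the hypercube the neighborhoods stay far from uniform unless $N\ge k(cd)^d$. The distances behave much better. Our main result, Theorem 1, says that for every log-concave pdf they follow the model up to an error

$$C\sqrt k\,\kappa\,(k/N)^{1/d}.$$

The constant $C$ does not depend on $d$, on the embedding dimension or on the pdf. The class includes the Gaussians and the uniform distributions on all convex bodies, and the embedding may be non-linear. For fixed $k$ and bounded $\kappa$, the worst case number of points needed for a small error $\alpha$ lies between $(c/\alpha)^d$ and $(C/\alpha)^d$.

Section 2 reviews earlier results. Section 3 proves the main theorem, Sect. 4 shows that it is sharp, and Sect. 5 applies it to IDEA. Section 6 concludes, and the Appendix proves two auxiliary smoothing estimates.

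## 2 Related works

Levina and Bickel (2005), Facco et al. (2017) and Denti et al. (2022) derive the laws of distance ratios by assuming a locally homogeneous Poisson process. Penrose and Yukich (2013) prove limit theorems for the Levina–Bickel estimator on manifolds. Ong et al. (2026) use their framework to prove the consistency of a log-log ratio estimator on $C^1$ manifolds, for densities bounded away from zero and infinity. In these theorems the distribution is fixed and $N\to\infty$.

The closest quantitative result known to us is due to Dutta et al. (2026). They expand the bias of the fixed radius likelihood estimator to order $\epsilon^2$, including a curvature term. They assume a $C^4$ density, and their remainder depends on $d$, on derivative bounds and on the value of the density. They point out that a boundary causes a bias of order $\epsilon$, which their correction does not remove. Capelli (2026) derives a large sample expansion of a similar kind. Earlier, Farahmand et al. (2007) gave finite sample bounds for a ratio estimator under local regularity assumptions, with constants depending on the distribution. None of these results gives an error that is uniform in $d$.

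Kim et al. (2019), Block et al. (2022) and Grillet and Souto (2022) give finite sample guarantees for other estimators, in terms of quantities such as reach and volume. The need for exponentially many points in distance based methods was argued by Eckmann and Ruelle (1992), and the edge effect was studied by Verveer and Duin (1995).

Our constants are absolute thanks to the solution of Bourgain's slicing problem by Klartag and Lehec (2025). The links of that problem with small ball probabilities and with entropy along the heat flow are developed in Dafnis and Paouris (2010) and Ball and Nguyen (2012). Other borrowed arguments are credited where they are used.

## 3 The law of the normalized distances

We first treat one point at which the pdf is smooth (Sect. 3.2). We then turn to log-concave pdfs and random centers (Sect. 3.3), and reach the main theorem in Sect. 3.4. Throughout, $d\ge2$, and $c,C$ denote positive absolute constants whose values may change.

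### 3.1 Setting

Let $\Omega\subseteq\mathbb R^d$ be open and convex. Let $\psi:\Omega\to\mathbb R^D$ be a $C^2$ map whose differential is everywhere an isometry. We assume that, for some $\tau\in(0,\infty]$,

$$\|\partial_u^2\psi\|\le 1/\tau\ \text{ for all unit vectors }u,\qquad \|\psi(y)-\psi(z)\|\ge\tau/2\ \text{ if }\|y-z\|\ge\tau.\tag{2}$$

The first condition bounds the curvature, and the second keeps distant sheets apart. A linear isometry has $\tau=\infty$.

The points $z_1,\dots,z_N$ are independent with pdf $f$ on $\Omega$, and we observe $x_i=\psi(z_i)$. Fix $1\le k\le N-2$. Let $R_{i,1}\le R_{i,2}\le\cdots$ be the Euclidean distances from $x_i$ to the other observations, and put

$$R=R_{1,k+1},\qquad \boldsymbol\rho=(R_{1,1}/R,\dots,R_{1,k}/R).$$

The *model law* $P_{k,d}$ is that of $k$ ordered independent variables with distribution function $s^d$ on $[0,1]$. Its first coordinate has the pdf (1). The base IDEA estimator $\hat d$ of Rozza et al. (2012) is given by

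$$\frac1{\hat d+1}=\frac1N\sum_{i=1}^NT_i,\qquad T_i=\frac1k\sum_{j=1}^k\Big(1-\frac{R_{i,j}}{R_{i,k+1}}\Big).\tag{3}$$

We write $\mathcal B(z,r)$ for a ball in $\mathbb R^d$, $\omega$ for the volume of the unit ball and $\mathbf B_d$ for the uniform pdf on it. Recall that $2/\sqrt d\le\omega^{1/d}\le\sqrt{2\pi e/d}$. The rescaled pdf $f_{z,\epsilon}(y)$ is proportional to $f(z+\epsilon y)$ on the unit ball. For $Z\sim f$, define

$$F_z(\ell)=\mathbb P\big(\|\psi(Z)-\psi(z)\|\le\ell\big),\qquad m_z(\ell)=\ell F_z'(\ell)/F_z(\ell).$$

The model corresponds to a *local exponent* $m_z$ identically equal to $d$.

We represent the distances from $x_1$ as $F_{z_1}^{-1}(U_j)$, with $N-1$ independent uniform variables $U_j$ that are independent of $z_1$. Then $R=F_{z_1}^{-1}(U)$, where $U\sim\mathrm{Beta}(k+1,N-k-1)$, and

$$\mathbb EU=\frac{k+1}N,\qquad \mathbb EU^{-1}=\frac{N-1}k.\tag{4}$$

Given $(z_1,U)$, if $F_{z_1}$ is continuous at $R$, then $\boldsymbol\rho$ consists of $k$ ordered independent variables with distribution function $F_{z_1}(sR)/F_{z_1}(R)$.

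### 3.2 The smooth case

The first lemma compares distances in $\mathbb R^D$ and in $\Omega$. Put $\phi(\ell)=\ell+\ell^3/\tau^2$.

**Lemma 1** *Fix $z\in\Omega$. For $y\in\Omega$ let $s=\|y-z\|$, $\ell=\|\psi(y)-\psi(z)\|$ and $n_z(y)=\phi(\ell)$. For $0<s\le\tau$, along each ray from $z$,*

$$s-\frac{s^3}{24\tau^2}\le\ell\le s,\qquad 1-\frac{s^2}{6\tau^2}\le\frac{\partial\ell}{\partial s}\le1.$$

*The function $n_z$ is convex on $\Omega\cap\mathcal B(z,\tau/2)$. For $r<\tau/2$, the set $A_z(r)=\{y\in\Omega:n_z(y)\le r\}$ satisfies*

$$\Omega\cap\mathcal B\Big(z,\frac r{1+r^2/\tau^2}\Big)\subseteq A_z(r)\subseteq\mathcal B(z,r).\tag{5}$$

*Proof* The image of a segment is a unit speed curve $\gamma$ with $\|\gamma''\|\le1/\tau$. This gives the two upper bounds, and also $\langle\gamma'(a),\gamma'(b)\rangle\ge1-(a-b)^2/(2\tau^2)$. Integrating over $a\in[0,s]$, with $b=s/2$ and with $b=s$, gives the two lower bounds. Hence $s\le n_z(y)\le\phi(s)$ for $s\le\tau$. Together with (2), this proves (5).

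Now differentiate along a segment in $\Omega\cap\mathcal B(z,\tau/2)$ that avoids $z$, and put $a=(1-\ell'^2)^{1/2}$. The component of $\gamma-\psi(z)$ orthogonal to $\gamma'$ has norm $a\ell$, and $\gamma''\perp\gamma'$. Therefore

$$\ell\ell''=a^2+\langle\gamma-\psi(z),\gamma''\rangle\ge a^2-a\ell/\tau\ge-\ell^2/(4\tau^2).$$

We have $n_z''=(1+3\ell^2/\tau^2)\ell''+6\ell\ell'^2/\tau^2$, which is nonnegative if $\ell''\ge0$. If $\ell''<0$, then $a<\ell/\tau\le1/2$, so $n_z''\ge(-\frac7{16}+\frac92)\ell/\tau^2\ge0$. Segments through $z$ follow by continuity. □

The next lemma reduces the accuracy of the model to that of the local exponent.

**Lemma 2** *Let $F_z$ be positive and locally Lipschitz on $(0,R]$, with $|m_z/d-1|\le b\le1/2$ almost everywhere there. Let $S$ have distribution function $F_z(sR)/F_z(R)$. Then*

$$s^{d(1+b)}\le\mathbb P(S\le s)\le s^{d(1-b)},\tag{6}$$

*and the law of $k$ ordered independent copies of $S$ is within $C\sqrt k\,b$ of $P_{k,d}$ in total variation.*

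*Proof* Integrating $m_z(\ell)/\ell$ gives (6). The variable $-d\log S$ has hazard rate in $[1-b,1+b]$. So its pdf is $e^{-t+L(t)}$ with $|L(t)|\le b(2+t)$, whereas the model gives $e^{-t}$. The squared Hellinger distance is

$$\int_0^\infty e^{-t}(e^{L/2}-1)^2dt\le\frac{b^2}4\int_0^\infty(2+t)^2e^{1-t/2}dt=Cb^2.$$

It is subadditive over products, and its square root bounds the total variation. □

**Proposition 1** *Let $f$ be any pdf such that $\log f$ is $L_f$-Lipschitz on $\mathcal B(z,\epsilon)\subseteq\Omega$, with $\epsilon\le\tau$. Given $z_1=z$ and a value $R<\epsilon/2$, the law of $\boldsymbol\rho$ is within $C\sqrt k\,(L_fR/d+R^2/\tau^2)$ of $P_{k,d}$ in total variation.*

*Proof* Let $\ell<\epsilon/2$. By Lemma 1 and (2), $F_z(\ell)$ is the integral over unit vectors $u$ of $I_u(s_u(\ell))$, where

$$I_u(s)=s^d\int_0^1f(z+stu)\,t^{d-1}dt$$

and $s_u$ is the inverse of $s\mapsto\ell$ on the ray of direction $u$. We have $|d\log I_u/d\log s-d|\le L_fs$. Lemma 1 gives $s_u\le2\ell$ and $|d\log s_u/d\log\ell-1|\le C\ell^2/\tau^2$. Thus $|m_z(\ell)/d-1|\le C(L_f\ell/d+\ell^2/\tau^2)$. If this bound is at most $1/2$ at $\ell=R$, apply Lemma 2. Otherwise the claim is trivial. □

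The corresponding bound on the oscillation of $\log f_{z,R}$ is $2L_fR$, so the distances gain a factor $d$. However, Proposition 1 needs the whole neighborhood to avoid the edge of the support, which is rare in high dimension. We now obtain the same gain without that condition.

### 3.3 Log-concave densities

Let $h$ denote differential entropy. We use three known facts about a log-concave pdf $p$ on $\mathbb R^j$. First, marginals of log-concave functions are log-concave (Prékopa 1973). Second (see Bobkov and Madiman 2011),

$$0\le h(p)+\log\|p\|_\infty\le j,\qquad\int p^a\le a^{-j}\|p\|_\infty^{a-1}\quad(0<a\le1).\tag{7}$$

The integral bound follows by integrating $p(y_0+a(y-y_0))\ge p(y)^ap(y_0)^{1-a}$ over $y$. Third, by the slicing theorem (Klartag and Lehec 2025), there is an absolute constant $L_0$ with

$$\|p\|_\infty\le L_0^{\,j}\,(\det\operatorname{Cov}p)^{-1/2}.\tag{8}$$

In this subsection, $p$ is a log-concave pdf that is positive exactly on $\Omega$. We assume $\operatorname{Cov}p\succeq I/16$ and $\tau\ge\sqrt d$. Let $X\sim p$ and $W\sim\mathbf B_d$ be independent, and let $p_r$ be the pdf of $X+rW$. The following auxiliary estimates are proved in the Appendix.

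**Lemma 3** *For all $r>0$, $\ h(p_r)-h(p)\le Cr\sqrt d$ and $\|p_r-p\|_1\le Cr\sqrt d$.*

For $z\in\Omega$, $\beta>0$ and $0<r<\tau/2$, define

$$\Lambda_z(\beta,r)=\log\Big[\frac1{\omega r^d}\int_{A_z(r)}\Big(\frac{p(y)}{p(z)}\Big)^\beta dy\Big].$$

Let $\Lambda^\circ_z$ be the same expression with $\mathcal B(z,r)$ in place of $A_z(r)$.

**Lemma 4** *For $0<\beta\le1$ and $r<\tau/2$, $\ \mathbb E|\Lambda_X(\beta,r)|\le Cr\sqrt d$.*

*Proof* By (5) and Jensen's inequality,

$$\Lambda_z(\beta,r)\le\beta\Lambda_z^\circ(1,r)\le|p_r(z)/p(z)-1|.$$

So the positive part of $\Lambda_X$ has mean at most $\|p_r-p\|_1\le Cr\sqrt d$. It remains to bound $\mathbb E\Lambda_X$ from below.

The function $q(y)=-\log[(\omega r^d)^{-1}\int_{\mathcal B(y,r)}p^\beta]$ is convex by Prékopa's theorem. Hence $\mathbb Eq(X)\le\mathbb Eq(Y)$ for $Y=X+rW$. The law of $X$ given $Y$ is supported in $\mathcal B(Y,r)$, so Gibbs' inequality gives

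$$\mathbb Eq(Y)\le\beta h(X)+\log(\omega r^d)-h(X\mid Y)=\beta h(X)+h(Y)-h(X).$$

Thus $\mathbb E\Lambda_X^\circ(\beta,r)=\beta h(X)-\mathbb Eq(X)\ge-Cr\sqrt d$ by Lemma 3. Finally, put $r'=r/(1+r^2/\tau^2)$. By (5), $\Lambda_z(\beta,r)\ge\Lambda_z^\circ(\beta,r')-dr^2/\tau^2$, and $dr^2/\tau^2\le r\sqrt d$. □

The local exponent involves the derivative of $\Lambda_z$ in $r$. The extra parameter $\beta$ lets us bound this derivative at the cost of a constant only. Indeed, in suitable coordinates $\Lambda_z$ is concave in one variable and convex in the other.

**Lemma 5** *Fix $\beta\in[1,4]$ and $r\le\tau/64$. Then $\Lambda_z(\beta,\cdot)$ is locally Lipschitz on $(0,r]$, and*

$$\Theta_z(r)=\sup_{s\le r}|\Lambda_z(\beta,s)|+\operatorname*{ess\,sup}_{s\le r}|s\,\partial_s\Lambda_z(\beta,s)|$$

*satisfies $\mathbb E\Theta_X(r)\le Cr\sqrt d$.*

*Proof* Put $v(y)=\log p(z)-\log p(z+y)$ and $n(y)=n_z(z+y)$, with $n(y)=+\infty$ when $z+y\notin\Omega\cap\mathcal B(z,\tau/2)$. Both functions are convex and vanish at 0. For $t\ge1/16$ and $\lambda>0$, let

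$$M(t,\lambda)=\Lambda_z(\lambda t,r/t)=\log\Big[\frac1\omega\int\mathbf 1\{t\,n(ry/t)\le r\}\,e^{-\lambda t\,v(ry/t)}\,dy\Big].$$

The functions $t\,n(ry/t)$ and $t\,v(ry/t)$ are jointly convex in $(t,y)$ and nonincreasing in $t$. By Prékopa's theorem, $M$ is concave and nondecreasing in $t$.

For fixed $t$, $M$ is the logarithmic Laplace transform of a measure of mass at most 1, by (5). So $M$ is convex in $\lambda$, and $M/\lambda$ is nondecreasing in $\lambda$.

Let $\Xi=|M(\frac18,8)|+|M(\frac1{16},8)|+|M(\frac12,\frac14)|$, that is,

$$\Xi=|\Lambda_z(1,8r)|+|\Lambda_z(\tfrac12,16r)|+|\Lambda_z(\tfrac18,2r)|.$$

On the rectangle $[\frac12,2]\times[\frac14,8]$, the properties above give

$$M(t,\lambda)\ge M(\tfrac12,\lambda)\ge4\lambda M(\tfrac12,\tfrac14)\ge-32\,\Xi,$$

$$M(t,\lambda)\le\tfrac\lambda8M(2,8)\le\tfrac\lambda8\big[31M(\tfrac18,8)-30M(\tfrac1{16},8)\big]\le31\,\Xi.$$

By concavity and monotonicity in $t$, and by convexity in $\lambda$, $M$ is therefore $C\Xi$-Lipschitz in each variable on $[1,2]\times[\frac12,4]$.

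For $s\in[r/2,r]$ we have $\Lambda_z(\beta,s)=M(r/s,\beta s/r)$, and the argument lies in this smaller rectangle. So $|\Lambda_z|$ and $|s\,\partial_s\Lambda_z|$ are at most $C\Xi$ on $[r/2,r]$. For $z=X$, Lemma 4 gives $\mathbb E\Xi\le Cr\sqrt d$. Apply this to the radii $2^{-j}r$ and sum over $j\ge0$. □

### 3.4 Theoretical results

From now on $f$ is log-concave and positive exactly on $\Omega$. Let $\Sigma$ be its covariance matrix and $\sigma^2$ the smallest eigenvalue of $\Sigma$. Define

$$\kappa=\frac{(\det\Sigma)^{1/(2d)}}{\min\{\sigma,\ \tau/\sqrt d\}}\ge1,\qquad\eta=\kappa\Big(\frac kN\Big)^{1/d}.$$

Thus $\kappa=1$ when $\Sigma=\sigma^2I$ and $\tau$ is at least the root mean square radius $\sigma\sqrt d$ of $f$. Some dependence on $\Sigma$ is unavoidable, since a thin enough box looks lower dimensional at any given sample size.

**Theorem 1** *There is an absolute constant $C$ such that, for all $d\ge2$, all log-concave $f$, all $\psi$ satisfying (2), and all $1\le k\le N-2$:*

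*(a) for every $\epsilon>0$, the Kullback–Leibler divergence satisfies $\ \mathbb E\,\mathrm{KL}(f_{z_1,\epsilon}\,\|\,\mathbf B_d)\le C\epsilon\sqrt d/\sigma$;*

*(b) $\ \mathbb E\min\big\{1,\ \operatorname{ess\,sup}_{\ell\le R}|m_{z_1}(\ell)/d-1|\big\}\le C\eta$;*

*(c) $\ \mathbb E\,d_{\rm TV}\big(\mathrm{Law}(\boldsymbol\rho\mid z_1,R),\,P_{k,d}\big)\le C\sqrt k\,\eta$.*

*In particular, the law of the normalized nearest neighbor distance is within $C\sqrt k\,\eta$ of (1) in total variation.*

*Proof* Part (a) does not involve $\psi$. So take $\psi$ to be the identity, $\tau=\infty$, $p=f$ and, after rescaling, $\sigma=1$. Convexity in $\beta$ gives

$$\mathrm{KL}(f_{z,\epsilon}\|\mathbf B_d)=\partial_\beta\Lambda_z(1,\epsilon)-\Lambda_z(1,\epsilon)\le\Lambda_z(2,\epsilon)-2\Lambda_z(1,\epsilon).$$

Lemma 5, with $\beta=1$ and $\beta=2$, proves (a).

For (b) and (c), rescale $\mathbb R^d$ and $\mathbb R^D$ by the same factor so that

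$$\min\{\sigma,\tau/\sqrt d\}=1.\tag{9}$$

The radius $R$ is larger where $f$ is small, so we apply Lemma 5 to a pdf with heavier tails. Let $\theta=3/(2d)$, let $p$ be proportional to $f^{1-\theta}$, and take $\beta=1/(1-\theta)\in[1,4]$. Put $\xi(z)=(\|f\|_\infty/f(z))^{1/d}\ge1$. Since $(1-\theta)^{-d}\le16$, (7) gives

$$f\le16\,\xi^{-3/2}p.\tag{10}$$

In particular $\operatorname{Cov}p\succeq\Sigma/16\succeq I/16$, so Sect. 3.3 applies. Since $p^\beta$ is proportional to $f$,

$$F_z(\ell)=f(z)\,\omega\,r^d\,e^{\Lambda_z(\beta,r)}\qquad\text{for }r=\phi(\ell)<\tau/2.\tag{11}$$

Set $b_z(r)=\min\{1,\ \Theta_z(r)/d+64r/\tau\}$ for $r<\tau/64$, and $b_z(r)=1$ otherwise. This function is nondecreasing in $r$. By Lemma 5 and $\tau\ge\sqrt d$,

$$\int b_z(r)\,p(z)\,dz\le Cr/\sqrt d\qquad\text{for all }r>0.\tag{12}$$

Define

$$r_0=\Big(\frac U{\omega\|f\|_\infty}\Big)^{1/d},\qquad r_*=e\,\xi(z_1)\,r_0,\qquad b=b_{z_1}(r_*).$$

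Suppose that $b<1$. Then $r_*<\tau/64$ and $\Lambda_{z_1}(\beta,r_*)\ge-d$. By (11), $F_{z_1}(\phi^{-1}(r_*))\ge U$, and so $\phi(R)\le r_*$. Differentiating (11) gives

$$\frac{m_{z_1}(\ell)}d=\Big(1+\frac{r\,\partial_r\Lambda_{z_1}(\beta,r)}d\Big)\frac{\ell\phi'(\ell)}{\phi(\ell)},$$

where the last factor lies in $[1,1+2\ell^2/\tau^2]$. Consequently

$$b<1\ \Longrightarrow\ R<\tau/64\ \text{ and }\ |m_{z_1}/d-1|\le b\ \text{ a.e. on }(0,R].\tag{13}$$

It remains to bound $\mathbb Eb$. Split $\Omega$ into the sets $\{2^j\le\xi<2^{j+1}\}$. Since $U$ and $z_1$ are independent, (10) and (12) give

$$\mathbb E[b\mid U]\le\sum_{j\ge0}16\cdot2^{-3j/2}\int b_z(e\,2^{j+1}r_0)\,p(z)\,dz\le Cr_0/\sqrt d.$$

The Gaussian maximizes entropy for a given covariance, so $\|f\|_\infty^{-1/d}\le e^{h(f)/d}\le\sqrt{2\pi e}\,\kappa$. With (4) and Jensen's inequality, we obtain

$$r_0\le C\kappa\sqrt d\,U^{1/d},\qquad\mathbb Eb\le C\eta.\tag{14}$$

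Part (b) follows from (13) and (14).

For (c), condition on $(z_1,U)$. If $b\le1/2$, the total variation is at most $C\sqrt k\,b$ by Lemma 2. Otherwise it is at most $1\le2b$. Take expectations. By convexity, conditioning on $(z_1,R)$ instead, or on nothing, cannot increase the mean total variation. □

## 4 Considerations about the edge effect

The hypercube shows that the rates in Theorem 1 cannot be improved. It also separates the accuracy of the distance model from local uniformity.

**Theorem 2** *Let $f$ be uniform on $(0,1)^d$ and let $\psi$ be the identity, so that $\eta=(k/N)^{1/d}$. For all $d\ge2$ and $1\le k\le N-2$:*

*(a) $\ \mathbb E\,\mathrm{KL}(f_{z_1,\epsilon}\|\mathbf B_d)\ge\epsilon\sqrt d/e$ for $\epsilon\le\sqrt d$;*

*(b) $\ d_{\rm TV}(\mathrm{Law}(\boldsymbol\rho),P_{k,d})\ge c\eta$;*

*(c) $\ \mathbb E\big[(d+1)/(\hat d+1)\big]\ge1+c\eta$;*

*(d) $\ \mathbb E\,d_{\rm TV}(f_{z_1,R},\mathbf B_d)\ge1-C/(d\eta)$.*

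*Proof* Let $J_z(r)=\mathrm{KL}(f_{z,r}\|\mathbf B_d)$. Then $e^{-J_z(r)}$ is the fraction of $\mathcal B(z,r)$ inside the cube, and $\Lambda_z(\beta,r)=-J_z(r)$ for every $\beta$. By the proof of Lemma 5, $t\mapsto J_z(1/t)$ is convex and nonincreasing.

For $W\sim\mathbf B_d$,

$$\mathbb Ee^{-J_{z_1}(r)}=\mathbb E\prod_{i=1}^d(1-r|W_i|)_+\le\mathbb Ee^{-r\|W\|_1}.$$

At $r=e\sqrt d$, the right side is at most $\omega^{-1}(2/r)^d\le e^{-d}$. Jensen's inequality then gives

$$\mathbb Ee^{-J_{z_1}(r)}\le e^{-r\sqrt d/e}\qquad(r\le e\sqrt d).\tag{15}$$

A second use of Jensen's inequality proves (a). By (a) and Theorem 1(a), there is an absolute $K\ge2$ such that

$$\mathbb E[J_{z_1}(r)-J_{z_1}(r/K)]\ge r\sqrt d/(2e)\qquad(r\le\sqrt d).\tag{16}$$

For $r\le\sqrt d$, the cube shrunk toward $z$ by the factor $r/\sqrt d$ lies in $\mathcal B(z,r)$. Hence $(r/\sqrt d)^d\le F_z(r)\le\omega r^d$. With $r_0=(U/\omega)^{1/d}$, this gives

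$$r_0\le R\le\sqrt d\,U^{1/d}\le5r_0.$$

Let $r_1=r_0/2$ and $s\in[\frac12,1]$. The interval $[1/R,1/(sR)]$ lies to the left of $[1/r_1,K/r_1]$. Comparing the slopes of $J_{z_1}(1/t)$ on these intervals gives

$$J_{z_1}(R)-J_{z_1}(sR)\ge\frac{1-s}{10K}\big[J_{z_1}(r_1)-J_{z_1}(r_1/K)\big].$$

The radius $r_1$ is independent of $z_1$, and $\mathbb EU^{1/d}\ge(\mathbb EU^{-1})^{-1/d}\ge\eta$. By (16), the right side has mean at least $c(1-s)d\eta$.

Let $S$ be a coordinate of $\boldsymbol\rho$ chosen uniformly at random. We have shown that

$$\mathbb P(S\le s)=s^d\,\mathbb Ee^{J_{z_1}(R)-J_{z_1}(sR)}\ge s^d\big(1+c(1-s)d\eta\big)\qquad(\tfrac12\le s\le1).$$

Also $\mathbb P(S\le s)\ge s^d$ for all $s\in[0,1]$. Taking $s=1-1/d$, where $s^d\ge1/4$, proves (b). By (3), $\mathbb E[1/(\hat d+1)]=\int_0^1\mathbb P(S\le s)\,ds$. Integrating the excess over $[1-1/d,1]$ proves (c).

Finally, $1-d_{\rm TV}(f_{z_1,R},\mathbf B_d)=e^{-J_{z_1}(R)}\le e^{-J_{z_1}(r_0)}$. By (15) and $e^{-x}\le1/x$, its mean is at most $(C/d)\,\mathbb EU^{-1/d}\le C/(d\eta)$. This proves (d). □

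For example, fix $k$ and let $N\approx k(\log d)^d$ with $d\to\infty$. By Theorem 2(d), the neighborhoods become asymptotically singular with respect to the uniform distribution. By Theorem 1(c), their normalized distances nevertheless follow the model with an error tending to zero. No argument through local uniformity can reach this regime.

## 5 IDEA

Corollary 1 of Rozza et al. (2012) concerns the limit $k,N\to\infty$ with $k/N\to0$. The following bound holds at finite $N$, and it does not require $k$ to grow.

**Corollary 1** *There are absolute constants $\eta_0,C$ such that, in the setting of Theorem 1, if $d\ge4$ and $\eta\le\eta_0$, then*

$$\mathbb E\Big|\frac{d+1}{\hat d+1}-1\Big|\le C\min\{\eta+e^{-d},\ d\eta\}.$$

*The same bound holds for $\mathbb E\min\{1,|\hat d/d-1|\}$.*

*Proof* Write $Y=(d+1)/(\hat d+1)$ and $\zeta=\min\{\eta+e^{-d},d\eta\}\ge\eta$. Since $\min\{1,|\hat d/d-1|\}\le3|Y-1|$, the second claim follows from the first. We keep the normalization (9) and the variables $r_0,b$ from the proof of Theorem 1.

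*Typical points.* On $\{b\le1/2\}$, integrating (6) gives

$$\big|\mathbb E[(d+1)T_1\mid z_1,U]-1\big|\le2b,\qquad\operatorname{Var}\big((d+1)T_1\mid z_1,U\big)\le8/k.\tag{17}$$

*Exceptional points.* By (14), $\mathbb P(b>1/2)\le C\eta$. We claim that

$$(d+1)\,\mathbb E\big[T_1\mathbf 1\{b>1/2\}\big]\le C\zeta.\tag{18}$$

The bound $Cd\eta$ follows from $T_1\le1$. For the other bound, put $r_1=e^9r_0$ and let $Z\sim f$. By Lemma 3, there is an absolute $c_1$ such that each value $r_0\le c_1\sqrt d$ satisfies $4r_1<\tau$ and $h(Z+r_1W)\le h(f)+d$. By (4), (14) and Markov's inequality,

$$\mathbb P(r_0>c_1\sqrt d)\le2(C\eta)^d\le e^{-2d}$$

when $\eta_0$ is small.

Fix $U$ with $r_0\le c_1\sqrt d$, and let $e^{-q}$ be the pdf of $Z+r_1W$. Convexity of $e^{q/2}$ and (7) give

$$\mathbb Ee^{q(z_1)/2}\le\int e^{-q/2}\le2^de^{h(Z+r_1W)/2}\le(2e)^d\|f\|_\infty^{-1/2}.$$

So, outside an event of probability at most $e^{-2d}$, we have $e^{-q(z_1)}\ge e^{-8d}\|f\|_\infty$. In that case $\mathcal B(z_1,r_1)$ has $f$-mass at least $e^dU$, and by (5) so does $A_{z_1}(2r_1)$.

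The mass of $A_{z_1}(r)$ is log-concave in $r<\tau/2$, by Lemma 1 and Prékopa's theorem. It equals $U$ at $r=\phi(R)$, and $\phi(R)\ge r_0$ by (5). Its logarithm therefore has slope at least $d/(2r_1)$ on $(0,\phi(R))$. Since $\phi(sR)\le s\phi(R)$,

$$F_{z_1}(sR)/F_{z_1}(R)\le\exp\big(-(1-s)d/(2e^9)\big).$$

Hence $\mathbb E[T_1\mid z_1,U]\le C/d$, except on an event of total probability at most $2e^{-2d}$. The left side of (18) is thus at most $C\eta+2(d+1)e^{-2d}$, which proves the claim.

*Fluctuations.* If $k\ge\eta^{-2}$, then (17) and (18) already give $\mathbb E|Y-1|\le\mathbb E|(d+1)T_1-1|\le C\zeta$.

Suppose that $k<\eta^{-2}$, and set

$$\tilde Y=\frac{d+1}N\sum_iT_i\,\mathbf 1\{R_{i,k+1}\le\tau/16\}.$$

By (13), (17) and (18), both $\mathbb E|Y-\tilde Y|$ and $|\mathbb E\tilde Y-1|$ are at most $C\zeta$.

To bound the variance we adapt the cone argument of Stone (1977). By Lemma 1, there are almost surely no ties among the distances below $\tau/16$. Fix $x_j$, and consider the other points $x_i$ that lie within $\tau/16$ of $x_j$ and have $x_j$ among their $k+1$ nearest neighbors.

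For these points $\|z_i-z_j\|\le\tau/15$. By Taylor's formula and (2), the direction of $x_i-x_j$ is then within $1/15$ of the unit sphere of the tangent space at $x_j$. A $\frac14$-net of that sphere divides the points into at most $9^d$ classes, and within each class the directions form angles below $60^\circ$. The member of a class farthest from $x_j$ is closer to every other member than to $x_j$. So each class has at most $k+1$ members.

Resampling one observation therefore changes at most $1+2\cdot9^d(k+1)\le5\cdot9^dk$ terms of the sum, each by at most 1. The Efron–Stein inequality and $k/N\le\eta^d$ give

$$\sqrt{\operatorname{Var}\tilde Y}\le5(d+1)9^d\,k/\sqrt N\le5\cdot18^d\,\eta^{d/2-1}.$$

For $d\ge4$ and $\eta\le18^{-2}$, this is at most $5\cdot18^4\eta$. □

By Corollary 1 and Theorem 2(c), the error $\mathbb E|Y-1|$ of IDEA on the hypercube has exactly the order $\eta$. The constants are absolute throughout the range $e^{-d}\le\eta\le\eta_0$. For smaller $\eta$, the two bounds differ by a factor of order at most $d$.

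## 6 Conclusions and future works

We have replaced the limit theorem behind the MiND and IDEA estimators by finite sample bounds. For arbitrary smooth densities the bound is pointwise. For log-concave densities it has an absolute constant, it accounts for edges and tails, and its dependence on $N$ and $d$ is optimal. An exponential sample size is both necessary and sufficient for the distance model in the worst case, whereas local uniformity can require a superexponential one.

Several questions remain. We have not shown that the factor $\sqrt k$ in Theorem 1(c), or the term $e^{-d}$ in Corollary 1, is needed, and we have not optimized the constants. As in Rozza et al. (2012), the embeddings are locally isometric, so intrinsic curvature is not covered. It would also be useful to have dimension-free bounds for mixtures of log-concave densities and for calibrated estimators such as MiND$_{\rm KL}$.

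## Appendix: Proof of Lemma 3

After translating and rescaling, assume that $\mathbb EX=0$ and $\operatorname{Cov}X\succeq I$. Let $G$ be an independent standard Gaussian vector. For $\delta>0$, let $e^{-v}$ be the pdf of $X+\delta G$, and put $H(\delta)=h(X+\delta G)$.

The function $v$ is smooth and convex. Moreover, $\|y\|^2/(2\delta^2)-v(y)$ is a logarithmic Laplace transform, so it is convex too. Hence $0\preceq\delta^2\nabla^2v\preceq I$.

*Step 1: a small ball estimate.* Let $V$ be log-concave with $\operatorname{Cov}V\succeq I/2$, and put $K=e\sqrt{2\pi}L_0$. For all $y\in\mathbb R^d$ and $0\preceq Q\preceq I$,

$$\mathbb E\exp\big(\operatorname{tr}Q-K^2\langle V-y,Q(V-y)\rangle\big)\le1.\tag{19}$$

Indeed, if $Q$ is an orthogonal projection of rank $j$, then (8) bounds the pdf of $QV$ by $(\sqrt2L_0)^j$. The left side is then at most $e^j(\sqrt{2\pi}L_0/K)^j=1$. The general case follows because the left side is convex in $Q$, and every such $Q$ is a convex combination of orthogonal projections.

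*Step 2: Gaussian noise.* Let $X_1,X_2$ be copies of $X$ and let $(B_t)_{0\le t\le1}$ be a real Brownian motion, all independent of each other and of $X,G$. Define the nonnegative martingales

$$a_t^\pm=K\delta\,\mathbb E[(B_1)_\pm\mid B_t],\qquad w_t=1+a_t^++a_t^-.$$

With $\alpha_t=\mathbb P(B_1>0\mid B_t)$, they satisfy

$$da_t^+=K\delta\alpha_t\,dB_t,\qquad da_t^-=-K\delta(1-\alpha_t)\,dB_t,\qquad\mathbb Ew_t=w_0\le1+K\delta.$$

Put

$$Y_t=\frac{X+\delta\sqrt{1-t}\,G+a_t^+X_1+a_t^-X_2}{w_t},\qquad\Phi(t)=\mathbb E[w_t\,v(Y_t)].$$

The second derivative of $(x,w)\mapsto w\,v(x/w)$ in the direction $(x',w')$ is $w^{-1}\langle x'-w'y,\nabla^2v(y)(x'-w'y)\rangle$, where $y=x/w$. Apply Itô's formula in $B$ and the heat equation in $G$. The Hessian of $v$ is bounded and all variables have moments of every order, so the stochastic integrals have mean zero. We get

$$\Phi'(t)=-\frac12\,\mathbb E\Big[\frac{\operatorname{tr}Q_t-K^2\langle V_t-y_t,Q_t(V_t-y_t)\rangle}{w_t}\Big],\tag{20}$$

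where

$$Q_t=\delta^2\nabla^2v(Y_t),\qquad V_t=\alpha_tX_1-(1-\alpha_t)X_2,\qquad y_t=(2\alpha_t-1)Y_t.$$

Condition on $B$. Then $V_t$ is log-concave with covariance at least $I/2$, and $Q_t,y_t$ are functions of $Y_t$. By (19), the exponential of the numerator in (20) has mean at most 1 under the product of the laws of $V_t$ and $Y_t$. By the Donsker–Varadhan inequality, the mean of the numerator under their joint law is at most the mutual information $I(V_t;Y_t)$. Data processing gives

$$I(V_t;Y_t)\le h(X+a_t^+X_1+a_t^-X_2)-h(X)\le d\log w_t.$$

The last step is the argument of Cover and Zhang (1994): a convex combination $X'$ of copies of $X$ has $h(X')\le-\mathbb E\log p(X')\le h(X)$. Since $(\log w)/w\le w-1$ for $w\ge1$, we conclude that $\Phi'(t)\ge-K\delta d/2$.

At $t=0$, Gibbs' inequality gives

$$\Phi(0)\ge w_0h(Y_0)\ge w_0\big(H(\delta)-d\log w_0\big).$$

At $t=1$, convexity of $v$ gives $\Phi(1)\le w_0\,\mathbb Ev(X)$. Let $\tilde p$ be the pdf of $X+\delta G/\sqrt2$. Then $e^{-v(x)}=\mathbb E\tilde p(x+\delta G/\sqrt2)$, so Jensen's inequality gives $\mathbb Ev(X)\le H(\delta/\sqrt2)$. Combining these bounds,

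$$H(\delta)-H(\delta/\sqrt2)\le\tfrac32K\delta d.$$

As $\delta\to0$ we have $H(\delta)\to h(X)$. Indeed $H\ge h(X)$, and entropy is upper semicontinuous under weak convergence with converging second moments. Summing over the scales $2^{-j/2}\delta$ yields

$$H(\delta)-h(X)\le C\delta d.$$

*Step 3: noise uniform in a ball.* The vector $G$ has the law of $\chi W$, where $\chi$ is an independent chi variable with $d+2$ degrees of freedom, and $\mathbb E\chi\ge\sqrt d$. Take $\delta=r/\mathbb E\chi$. The inequalities of Gibbs and Jensen give

$$h(X+rW)\le\mathbb Ev(X+rW)\le\mathbb Ev(X+\delta\chi W)=H(\delta)\le h(X)+Cr\sqrt d.$$

This is the first estimate.

*Step 4: the $L^1$ estimate.* We use the functional perimeter bound $\int\|\nabla e^{-v}\|\le Cd$ (see Eskenazis et al. 2026), and include a short proof. By convexity,

$$\langle\nabla v(x),y\rangle\le\big[v(y)-\min v\big]+\big[v(0)-v(x)+\langle\nabla v(x),x\rangle\big],$$

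and both brackets are nonnegative. Draw $x$ and $y$ independently from $e^{-v}$. The first bracket has mean at most $d$, by (7). So does the second, because $v(0)\le\mathbb Ev(x)$ and $\mathbb E\langle\nabla v(x),x\rangle=d$.

For a unit vector $u$, the variable $\langle u,y\rangle$ is centered and has pdf at most $L_0$, by (8). Hence $\mathbb E\langle u,y\rangle_+\ge c$. Taking positive parts in the last display gives $\mathbb E\|\nabla v(x)\|\le Cd$, which is the perimeter bound.

Since $\mathbb E|\langle u,W\rangle|\le1/\sqrt d$, convolution with the law of $rW$ changes $e^{-v}$ in $L^1$ by at most

$$r\int\mathbb E|\langle\nabla e^{-v},W\rangle|\le Cr\sqrt d.$$

Letting $\delta\to0$, so that $e^{-v}\to p$ in $L^1$, proves the second estimate. □
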